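\documentclass{article}
\usepackage{amsthm,amsmath,amssymb,algorithm,algpseudocode}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{rmk}{Remark}

\newcommand{\dif}{\mathop{}\!\mathrm{d}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prb}{\mathbb{P}}
\newcommand{\Rk}{\mathcal{R}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\pen}{\mathrm{pen}}
\newcommand{\vol}{\mathrm{vol}}
\newcommand{\bs}[1]{\boldsymbol{#1}}
\newcommand{\wt}[1]{\widetilde{#1}}

\title{A universal clock for subordinated Wright-Fisher priors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A subordinated Wright-Fisher prior is a Wright-Fisher diffusion run on an independent random clock, whose law acts as a hyper-prior. One explicit clock is shown to be optimal, up to a constant factor, at every signal. For a stationary diffusion and categorical samples of a fixed size $s\ge2$ at each of $n$ times, its cumulative predictive Kullback-Leibler risk is at most a constant times that of any other clock, even one chosen with knowledge of the signal. The constant depends only on $s$ and on the vector of mutation parameters. The filter remains a finite mixture of Dirichlet distributions, and the posterior attains the minimax rate on every ball of Hellinger $p$-variation, with no logarithmic loss. For equally spaced times, the worst-case factor lost by the best subordinator clock has exact order $\log n/\log\log n$. For a subordinator run on an independent inverse subordinator, the exact order is $\log\log n/\log\log\log n$.
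\end{abstract}

\section{Introduction}

The Wright-Fisher (WF) diffusion with mutation parameter $\theta\in(0,\infty)^K$, $K\ge2$, is a Markov process $X$ on the simplex $\Delta_K=\{x\in[0,1]^K:\sum_kx_k=1\}$, reversible for the Dirichlet law $\D_\theta$. As a prior for proportions that change in time, it has the attraction that its filtering distributions are finite mixtures of Dirichlet laws \cite{CG,PR}. Judd and Span\`o \cite{JS} proposed running $X$ on an independent clock $C$. A subordinator clock produces jumps, an inverse subordinator produces memory, and the duality behind the filter survives the time-change. We study the resulting \emph{subordinated Wright-Fisher} (sWF) model
\begin{equation}\label{model}
\begin{aligned}
Y_i=(Y_{i1},\dots,Y_{is})\mid\wt X&\ \sim\ \wt X_i^{\otimes s},\qquad\text{independently for }i=1,\dots,n,\\
\wt X_i&\ =\ X(C(i)),\qquad X(0)\sim\D_\theta .
\end{aligned}
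\end{equation}
Here a point of $\Delta_K$ is read as a distribution on $\{1,\dots,K\}$, and a \emph{clock} is any non-decreasing process with values in $[0,\infty)$, independent of $X$.

The law of $C$ is interpreted in \cite{JS} as a hyper-prior. This leaves a basic question: which hyper-prior should one use? The best clock depends on the unknown signal. It should stand still where the signal is constant, run fast where it is rough, and jump where it jumps. We prove that a single hyper-prior achieves all of this at once, up to a constant factor in predictive risk.

\subsubsection*{One hyper-prior for all signals}
Let the true proportions be an arbitrary sequence $f=(f_1,\dots,f_n)\in\Delta_K^n$, so that the data have law $P_f=\bigotimes_if_i^{\otimes s}$. Let $m_C$ be the marginal law of the data in \eqref{model}. The cumulative risk of the one-step predictions made by the filter is
\begin{equation}\label{risk}
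\Rk_n(C,f):=\sum_{i=1}^n\E_f\,\KL\big(f_i^{\otimes s}\,\|\,m_C(\cdot\mid Y_{1:i-1})\big)=\KL(P_f\|m_C).
\end{equation}
Our benchmark is the \emph{oracle risk} $\Rk_n^\circ(f):=\inf_C\Rk_n(C,f)$. The infimum is over all clocks, deterministic or random, so the oracle may use both $n$ and $f$. We construct a clock $C^*$, with no tuning parameter, such that for $s\ge2$
\begin{equation}\label{main}
\Rk_n(C^*,f)\le A\,\Rk_n^\circ(f)\qquad\text{for every $n$ and every }f\in\Delta_K^n
\end{equation}
(Theorem \ref{thm main}). No regularity of $f$ is assumed, and $f$ may touch the boundary of the simplex. The constant $A$ depends only on $K,\theta,s$; we make no attempt to optimise it.

The proof attaches to each clock path a \emph{dimension}, which counts the local parameters that the clock allows the model to fit. For every data set, the log marginal likelihood of any clock path exceeds that of $C^*$ by at most a multiple of this dimension (Proposition \ref{prop compare}). On the other hand, the risk of any hyper-prior is at least a multiple of its expected posterior dimension (Proposition \ref{prop dim}). Thus learning the clock costs no more, in order of magnitude, than the oracle already pays for using it.

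\subsubsection*{Jumps and memory}
The benchmark also measures what is gained from the two features introduced in \cite{JS}. For equally spaced times and $s\ge2$, the smallest worst-case ratio $\sup_f\Rk_n(C,f)/\Rk_n^\circ(f)$ within each class of clocks has the following order (Theorems \ref{thm main} and \ref{thm price}).
\begin{center}
\begin{tabular}{ll}
\hline
linear clocks, with any prior on the speed & at least $\sqrt n/\log n$\\
subordinators & $\log n/\log\log n$\\
subordinators run on inverse subordinators & $\log\log n/\log\log\log n$\\
all clocks & $1$\\
\hline
\end{tabular}
\end{center}
So jumps and renewal memory each improve the order, but they do not make the ratio bounded. The clock $C^*$ has one further kind of memory: after a jump, it remembers the scale of its previous holding time.

\subsubsection*{Earlier work}
Frequentist properties of WF filters and smoothers were obtained in \cite{MAGR}, for a fixed number of times and growing samples. Here the samples are small and the number of times grows. Randomly rescaling the time of a prior to adapt to smoothness is the method of \cite{VZ}. For spatially inhomogeneous signals Gaussian priors are suboptimal \cite{AW}, while tree priors and heavy-tailed priors have adaptive guarantees \cite{RR,AC}. In online learning, minimax regret against sequences of bounded variation is known up to logarithmic factors, for more general losses than ours \cite{BW,ZWZJ}. These results measure performance by smoothness or variation. In \eqref{main}, it is measured against the actual risk of every competing hyper-prior at the given signal. This oracle viewpoint is that of Donoho and Johnstone \cite{DJ}, whose oracle can be mimicked only up to a factor of order $\log n$.

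The dyadic blocks of $C^*$ are related to dyadic CART \cite{Don}, and to codes for piecewise stationary sources \cite{Wil}, especially partition tree weighting \cite{PTW}. That method restarts its estimate on each block, at a cost logarithmic in the block length. Under $C^*$, neighbouring blocks are joined by a short WF transition, which can reduce the cost to a constant. Methods for tracking the state variance of a Kalman filter are proposed in \cite{VW,AVW}. We know of no earlier inequality of the form \eqref{main} over all time-changes of a diffusion.

\subsection{Structure of the paper}
Section \ref{sec wf} recalls the properties of the WF diffusion that we need. Section \ref{sec clock} defines $C^*$ and states its optimality. Section \ref{sec price} treats subordinators and inverse subordinators. Section \ref{sec post} gives the filter and the posterior contraction rates. All proofs are in the Appendix. The letters $a$ and $A$ denote positive constants, small and large respectively, which depend only on $K,\theta,s$ and may change from line to line. A subscript that names a parameter indicates further dependence on it.

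\section{Wright-Fisher diffusions}\label{sec wf}
Write $|\theta|=\sum_k\theta_k$, and similarly for vectors of counts; the Euclidean norm is $\|\cdot\|$. The generator of $X$ is
\[
\mathcal L=\frac12\sum_k(\theta_k-|\theta|x_k)\partial_k+\frac12\sum_{k,l}x_k(\delta_{kl}-x_l)\partial_k\partial_l .
\]
We use the Hellinger distance $d(x,z)=\|\sqrt x-\sqrt z\|\le\sqrt2$, with square roots taken coordinatewise. Let $\vol(x,r)$ be the $\D_\theta$-measure of the closed ball with centre $x$ and radius $r$. In the coordinates $u=\sqrt x$, the law $\D_\theta$ has density proportional to $\prod_ku_k^{2\theta_k-1}$ on the positive part of the sphere. Hence
\begin{equation}\label{vol}
\vol(x,r)\asymp r^{K-1}\prod_k(x_k+r^2)^{\theta_k-1/2},\qquad0<r\le1 .
\end{equation}
Let $p_t(x,z)$ be the transition density of $X$ with respect to $\D_\theta$. Kerkyacharian, Petrushev and Xu \cite[Section 4]{KPX} proved that, for every $\theta\in(0,\infty)^K$, all $t>0$ and all $x,z$,
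\begin{equation}\label{heat}
a\,e^{-Ad^2(x,z)/t}\le p_t(x,z)\sqrt{\vol(x,\sqrt t)\,\vol(z,\sqrt t)}\le A\,e^{-ad^2(x,z)/t}.
\end{equation}
Their parameters are $\kappa_k=\theta_k-1/2$, and their distance $\arccos(\sqrt x\cdot\sqrt z)$ is comparable to $d$.

\subsection{Dual process}
Put $\lambda_j=j(j+|\theta|-1)/2$. The dual of $X$ is the death process on $\mathbb Z_+^K$ that removes a uniformly chosen individual at rate $\lambda_j$ when $j$ individuals are present \cite{GS,PR}. Let $\sigma$ be an independent random time with Laplace transform $\Phi$. Averaging the dual over $\sigma$, as in \cite{JS}, shows that if $X(0)\sim\D_{\theta+\bs m}$ then $X(\sigma)\sim\sum_{\bs l\le\bs m}q^\Phi_{\bs m\bs l}\D_{\theta+\bs l}$, where
\begin{equation}\label{dual}
q^\Phi_{\bs m\bs l}=\frac{\prod_k\binom{m_k}{l_k}}{\binom{|\bs m|}{|\bs l|}}
\sum_{j=|\bs l|}^{|\bs m|}\Phi(\lambda_j)\,
\frac{\prod_{|\bs l|<r\le|\bs m|}\lambda_r}{\prod_{|\bs l|\le r\le|\bs m|,\ r\ne j}(\lambda_r-\lambda_j)} .
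\end{equation}

\section{The universal clock}\label{sec clock}
Write $[n]=\{1,\dots,n\}$. A \emph{dyadic interval} of level $h\ge0$ is a set of the form $\{k2^h+1,\dots,(k+1)2^h\}$, $k\in\mathbb Z_+$.

\begin{defn}\label{def clock}
Divide the positive integers into consecutive dyadic intervals $I_1,I_2,\dots$, called blocks, as follows. Let $I_1=\{1\}$. If a block has level $h$ and ends at $i$, draw the level $h'$ of the next block from
\[
\Pi_i(h,h')\propto2^{-|h-h'|},\qquad h'\ge0\text{ such that $2^{h'}$ divides }i .
\]
Independently, let $\xi_2,\xi_3,\dots$ be i.i.d., each equal to one plus a positive $1/2$-stable variable, so that $\E e^{-\lambda\xi_j}=e^{-\lambda-\sqrt\lambda}$. The \emph{universal clock} is
\[
C^*(t)=\sum_{j\ge2:\ \min I_j\le t}\xi_j/|I_j| .
\]
\end{defn}

The clock jumps at the start of each block and then stands still. The logarithm of its holding time performs a constrained random walk. Before a block of length $L$, the signal typically moves by $L^{-1/2}$, which is the accuracy with which that block can estimate it.

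\subsection{Comparison of marginal likelihoods}
For a deterministic clock $c$, put $\tau_i=c(i)-c(i-1)$ for $i\ge2$. Put $\tau_1=\infty$, to reflect the stationary start, and let $\tau(I)=\sum_{i\in I}\tau_i$.

\begin{defn}
The \emph{dimension} of $c$ is
\[
\dim_n(c)=\#\{I\subset[n]\text{ dyadic}:\ |I|\,\tau(I)\ge1\}.
\]
\end{defn}

An interval is counted when the prior lets the signal move across it by at least the sampling error. We always have $\dim_n(c)\ge1+\lfloor\log_2n\rfloor$. A linear clock of speed $v\le1$ has dimension of order $\log(2n)+n\sqrt v$, and a clock with a single jump has dimension of order $\log(2n)$.

By a \emph{partition} we mean a division $T=(I_1,\dots,I_{|T|})$ of $[n]$ into consecutive intervals with $I_1=\{1\}$. It is \emph{dyadic} if all its cells are. Given data $y$, let $z_I$ be the empirical distribution of the $s|I|$ draws made at times in $I$. Write $L_j=|I_j|$, and define
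\begin{gather*}
\ell_T(y)=\sum_{I\in T}s|I|\sum_kz_{I,k}\log z_{I,k},\qquad
\delta_j=(L_{j-1}\wedge L_j)\,d^2(z_{I_{j-1}},z_{I_j}),\\
\pen(T)=|T|+\sum_{j\ge2}\Big\{\big|\log(L_j/L_{j-1})\big|+\log(1+\delta_j)\Big\},\\
\Psi_B(y)=\max_{T\text{ dyadic}}\{\ell_T(y)-B\,\pen(T)\}.
\end{gather*}
Thus $\ell_T$ is the maximal log-likelihood over signals constant on the cells of $T$. Note that $\pen(T)$ depends on the data.

\begin{prop}\label{prop compare}
Let $s\ge1$. For all $n$ and all data $y$:
\begin{itemize}
\item[(i)] $\log m_{C^*}(y)\ge\Psi_{B_0}(y)$, for a constant $B_0=B_0(K,\theta,s)\ge1$;
\item[(ii)] $\log m_c(y)\le\Psi_B(y)+A_B\dim_n(c)$, for every $B\ge1$ and every deterministic clock $c$.
\end{itemize}
In particular, $m_c(y)\le e^{A\dim_n(c)}m_{C^*}(y)$, even if $c$ is chosen after seeing $y$.
\end{prop}

\subsection{Optimality at every signal}
For a clock $C$ and a signal $f$, let $\bar\Prb$ be the joint law obtained by drawing $Y$ from $P_f$, and then drawing the clock and the diffusion from their posterior given $Y$. Its expectation is $\bar\E$.

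\begin{prop}\label{prop dim}
Let $s\ge2$. For every $n$, every $f\in\Delta_K^n$ and every clock $C$,
\[
\bar\E\,\dim_n(C)\le A\,\Rk_n(C,f).
\]
\end{prop}

No condition is placed on the law of $C$. The two propositions give the main result.

\begin{thm}\label{thm main}
Let $s\ge2$. There is a constant $A=A(K,\theta,s)$ such that, for every $n\ge1$, every $f\in\Delta_K^n$ and every clock $C$,
\[
\Rk_n(C^*,f)\le A\,\Rk_n(C,f).
\]
\end{thm}

\begin{rmk}
(i) A clock enters \eqref{model} only through its values at the observation times. The theorem therefore holds for arbitrary times $t_1<t_2<\cdots$, provided $C^*$ is run on the index $i$.\\
(ii) The condition $s\ge2$ cannot be dropped. If $s=1$ and $f_i\equiv\theta/|\theta|$, linear clocks of increasing speed have risks tending to zero. For $n\ge2$ the risk of $C^*$ is positive, since it makes $Y_1$ and $Y_2$ dependent.
\end{rmk}

\section{Time-change by subordinators and their inverses}\label{sec price}
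In this section the observation times are $1,\dots,n$. For a class $\mathcal C$ of clocks, define
\[
\varrho_n(\mathcal C)=\inf_{C\in\mathcal C}\ \sup_{f\in\Delta_K^n}\frac{\Rk_n(C,f)}{\Rk_n^\circ(f)} .
\]
The clock may thus be tuned to $n$, but not to $f$. Let $\mathcal C_{\rm lin}$ consist of the clocks $C(t)=vt$ with a random speed $v\ge0$, and let $\mathcal C_{\rm sub}$ consist of all subordinators. Let $\mathcal C_{\rm comp}$ consist of the clocks
\[
C(t)=S(R(t)),\qquad R(t)=\inf\{u\ge0:S'(u)>t\},
\]
where $S$ and $S'\not\equiv0$ are independent subordinators. This class contains all subordinators and all inverse subordinators. If $\psi$ is the Laplace exponent of $S$, the corresponding sWF process has the eigenvalues $\E e^{-\psi(\lambda_j)R(t)}$ given in \cite{JS} for two-layer clocks.

\begin{thm}\label{thm price}
Let $s\ge2$. As $n\to\infty$, with constants depending only on $K,\theta,s$:
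\begin{itemize}
\item[(i)] $\varrho_n(\mathcal C_{\rm lin})\ge a\sqrt n/\log n$;
\item[(ii)] $\varrho_n(\mathcal C_{\rm sub})\asymp\log n/\log\log n$;
\item[(iii)] $\varrho_n(\mathcal C_{\rm comp})\asymp\log\log n/\log\log\log n$.
\end{itemize}
\end{thm}

The obstruction in (ii) and (iii) is regeneration. Suppose that the signal makes a small jump every $L$ steps. A regenerating clock cannot learn $L$, and has to guess it again at each jump. For an unfavourable $L$, each guess costs of order $\log n$ for a subordinator. With arbitrary holding times it costs of order $\log\log n$, the logarithm of the number of scales.

\section{Posterior inference and computable filters}\label{sec post}
\subsection{Filtering under the universal clock}
Let $h_i$ be the level of the block containing $i$, and let $\bs N_i=(N_{i1},\dots,N_{iK})$ be the type counts of $Y_i$. Write $q^h$ for the weights \eqref{dual} with
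\[
\Phi(\lambda)=\exp\big(-2^{-h}\lambda-\sqrt{2^{-h}\lambda}\,\big).
\]

\begin{prop}\label{prop filter}
Under $C^*$, the pair $(\wt X_i,h_i)$ is a Markov chain, and
\[
\Prb[\wt X_i\in\dif x,\ h_i=h\mid Y_{1:i}]=\sum_{\bs m}w_i(\bs m,h)\,\D_{\theta+\bs m}(\dif x).
\]
At most $(si+1)^K(1+\log_2i)$ weights are non-zero. They are given by Algorithm \ref{alg}, where $(x)_{(k)}$ is the rising factorial.
\end{prop}

\begin{algorithm}
\caption{Exact filter for the universal clock}\label{alg}
\begin{algorithmic}[1]
\State $w(\bs0,0)\gets1$, and all other weights are zero
\For{$i=1,2,\dots$}
\State Update: $w_i(\bs m+\bs N_i,h)\propto w(\bs m,h)\prod_k(\theta_k+m_k)_{(N_{ik})}\big/(|\theta|+|\bs m|)_{(s)}$
\State Predict, for $2^{h'}\nmid i$: $w(\bs l,h')\gets w_i(\bs l,h')$
\State Predict, for $2^{h'}\mid i$: $w(\bs l,h')\gets\sum_{h:\,2^h\mid i}\sum_{\bs m\ge\bs l}w_i(\bs m,h)\,\Pi_i(h,h')\,q^{h'}_{\bs m\bs l}$
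\EndFor
\end{algorithmic}
\end{algorithm}

Compared with the WF filter, the only additional index is the level. The clock is never simulated.

\subsection{Posterior contraction}
The oracle risk also controls the posterior for the whole path.

\begin{prop}\label{prop post}
Let $s\ge2$. Under the clock $C^*$, for every $n$ and $f$,
\[
\bar\E\sum_{i=1}^nd^2(\wt X_i,f_i)\le A\,\Rk_n^\circ(f).
\]
\end{prop}

For $p,V>0$, let $\mathcal V_p(V)$ be the set of signals with $\sum_rd(f_{i_{r-1}},f_{i_r})^p\le V^p$ for all $i_0<i_1<\cdots$ in $[n]$. Such signals may jump. The case $p=1$ is bounded variation in Hellinger distance.

\begin{cor}\label{cor rates}
Let $s\ge2$. Under $C^*$, for all $p,V>0$ and $f\in\mathcal V_p(V)$,
\[
\Rk_n(C^*,f)+\bar\E\sum_{i=1}^nd^2(\wt X_i,f_i)\le A_p\big\{\log(2n)+(nV^2)^{p/(p+2)}\big\}.
\]
For fixed $p$ and $V$, the order $n^{p/(p+2)}$ is minimax over all predictors and over all estimators.
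\end{cor}

In particular, the posterior contracts at the rate $n^{-1/(p+2)}$ in root mean square Hellinger distance, simultaneously for all $p$.

\begin{thebibliography}{99}\small
\bibitem{AVW} B. Ab\'el\`es, J. de Vilmarest and O. Wintenberger. Adaptive time series forecasting with Markovian variance switching. arXiv:2402.14684, 2024.
\bibitem{AC} S. Agapiou and I. Castillo. Heavy-tailed Bayesian nonparametric adaptation. \emph{Ann. Statist.} 52, 2024.
\bibitem{AW} S. Agapiou and S. Wang. Laplace priors and spatial inhomogeneity in Bayesian inverse problems. \emph{Bernoulli} 30, 2024.
\bibitem{BW} D. Baby and Y.-X. Wang. Optimal dynamic regret in exp-concave online learning. \emph{Conference on Learning Theory}, 2021.
\bibitem{BS} M. Sh. Birman and M. Z. Solomyak. Piecewise-polynomial approximations of functions of the classes $W_p^\alpha$. \emph{Mat. Sb.} 73, 1967.
\bibitem{CG} M. Chaleyat-Maurel and V. Genon-Catalot. Filtering the Wright-Fisher diffusion. \emph{ESAIM Probab. Stat.} 13, 2009.
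\bibitem{Dav} E. B. Davies. Explicit constants for Gaussian upper bounds on heat kernels. \emph{Amer. J. Math.} 109, 1987.
\bibitem{VW} J. de Vilmarest and O. Wintenberger. Viking: variational Bayesian variance tracking. arXiv:2104.10777, 2021.
\bibitem{Don} D. L. Donoho. CART and best-ortho-basis: a connection. \emph{Ann. Statist.} 25, 1997.
\bibitem{DJ} D. L. Donoho and I. M. Johnstone. Ideal spatial adaptation by wavelet shrinkage. \emph{Biometrika} 81, 1994.
\bibitem{GS} R. C. Griffiths and D. Span\`o. Diffusion processes and coalescent trees. In \emph{Probability and Mathematical Genetics}, Cambridge University Press, 2010.
\bibitem{JS} N. A. Judd and D. Span\`o. Subordinated Wright-Fisher priors. arXiv:2604.11363, 2026.
\bibitem{KPX} G. Kerkyacharian, P. Petrushev and Y. Xu. Gaussian bounds for the weighted heat kernels on the interval, ball, and simplex. \emph{Constr. Approx.} 51, 2020. arXiv:1801.07325.
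\bibitem{MAGR} L. M. Malgieri, F. Ascolani, M. Giordano and M. Ruggiero. Asymptotics and finite-sample bounds for prediction and smoothing in Wright-Fisher hidden Markov models. arXiv:2609.22444, 2026.
\bibitem{PR} O. Papaspiliopoulos and M. Ruggiero. Optimal filtering and the dual process. \emph{Bernoulli} 20, 2014.
\bibitem{RR} V. Ro\v ckov\'a and J. Rousseau. Ideal Bayesian spatial adaptation. \emph{J. Amer. Statist. Assoc.} 119, 2024.
\bibitem{Tsy} A. B. Tsybakov. \emph{Introduction to Nonparametric Estimation}. Springer, 2009.
\bibitem{VZ} A. W. van der Vaart and J. H. van Zanten. Adaptive Bayesian estimation using a Gaussian random field with inverse Gamma bandwidth. \emph{Ann. Statist.} 37, 2009.
\bibitem{PTW} J. Veness, M. White, M. Bowling and A. Gy\"orgy. Partition tree weighting. \emph{Data Compression Conference}, 2013. arXiv:1211.0587.
\bibitem{Wil} F. M. J. Willems. Coding for a binary independent piecewise-identically-distributed source. \emph{IEEE Trans. Inform. Theory} 42, 1996.
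\bibitem{ZWZJ} Y.-J. Zhang, Y.-X. Wang, P. Zhao and K. Jamieson. Universal dynamic portfolios. arXiv:2609.34643, 2026.
\end{thebibliography}

\appendix
\setcounter{equation}{0}
\renewcommand{\theequation}{A-\arabic{equation}}
\renewcommand{\thesection}{A-\arabic{section}}
\renewcommand{\thelem}{A-\arabic{lem}}

\section{Auxiliary estimates}
The symbols $\Prb,\E$ refer to the model \eqref{model}, and $\bar f_I$ is the average of $f_i$ over $i\in I$. Recall that $d^2$ is jointly convex, that $d^2\le\KL$, and that $d^2(x,z)\le\sqrt K\|x-z\|$. Bounding $\KL$ by the $\chi^2$-divergence gives
\begin{equation}\label{klh}
\KL(x\|z)\le(1+b)^2d^2(x,z)\qquad\text{if $b>0$ and }x_k\le b^2z_k\text{ for all }k .
\end{equation}
A signal $x$ that takes the constant value $x_I$ on each cell of $T$ has
\begin{equation}\label{loglik}
\log P_x(y)=\ell_T(y)-\sum_{I\in T}s|I|\,\KL(z_I\|x_I).
\end{equation}
By \eqref{vol}, for $0<r\le r'$,
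\begin{equation}\label{doubling}
\frac{\vol(x,r')}{\vol(x,r)}\le A\Big(\frac{r'}r\Big)^{A},\qquad\text{and}\qquad
\frac{\vol(x,r)}{\vol(x,r')}\le A\Big(\frac r{r'}\Big)^{a}\quad\text{if }r'\le1 .
\end{equation}
Indeed, the largest coordinate contributes a factor of order one to \eqref{vol}. Each other coordinate contributes $r(x_k+r^2)^{\theta_k-1/2}$, whose logarithmic derivative in $\log r$ lies between $1$ and $2\theta_k$. The first bound in \eqref{doubling} allows the square root in \eqref{heat} to be replaced by either of the two volumes, after changing constants.

\begin{lem}\label{lem basic}
\begin{itemize}
\item[(i)] For every $f$ and every interval $I$, $\E_f\exp\{a|I|\,\KL(z_I\|\bar f_I)\}\le A$.
\item[(ii)] $\Prb[d(X(t),z)\le r\mid X(0)=x]\le A\big(r^2/(t\wedge1)\big)^a$ for all $x,z$ and $r,t>0$. The same bound, with $t\wedge1=1$, holds under $\D_\theta$.
\item[(iii)] For a deterministic clock $c$, let $I\subset\{i,\dots,i'\}$ be an interval with $c(i')-c(i)\le2/|I|$. Then $\E[\exp\{a|I|d^2(z_I,\wt X_i)\}\mid\wt X_i]\le A$.
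\end{itemize}
\end{lem}

\begin{proof}
(i) Let $N_k$ be the count of type $k$ in $I$, and let $\mu_k$ be its mean. Then
\[
s|I|\,\KL(z_I\|\bar f_I)=\sum_k\{N_k\log(N_k/\mu_k)-N_k+\mu_k\}.
\]
By Chernoff's bound for sums of independent Bernoulli variables, each term exceeds $u$ with probability at most $2e^{-u}$.

(ii) We may assume $r^2\le t\wedge1$. On the ball in question, \eqref{heat} and \eqref{doubling} bound the density by $A/\vol(z,\sqrt{t\wedge1})$. Now apply the second part of \eqref{doubling}.

(iii) Summing \eqref{heat} over annuli of width $\sqrt t$ gives $\E_x\exp\{ad^2(x,X(t))/t\}\le A$. If $\bar X$ is the average of $\wt X$ over $I$, convexity gives
\[
|I|\,d^2(z_I,\wt X_i)\le2|I|\,d^2(z_I,\bar X)+2\sum_{j\in I}d^2(\wt X_j,\wt X_i).
\]
Apply (i) to the first term, conditionally on $\wt X$. The second term is an average of the variables $2|I|d^2(\wt X_j,\wt X_i)$, so Jensen's inequality finishes the proof.
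\end{proof}

The next lemma uses the exponential perturbation method of Davies \cite{Dav}.

\begin{lem}\label{lem davies}
Let $c$ be deterministic, and let $w_1,\dots,w_n\in\mathbb R^K$ have sum zero. With $S_i^w=\sum_{j<i}w_j$,
\[
\log\E\exp\Big\{\sum_iw_i\cdot\sqrt{\wt X_i}\Big\}\le\frac18\sum_{i=2}^n\tau_i\|S_i^w\|^2 .
\]
\end{lem}

\begin{proof}
By bounded convergence, we may replace $\sqrt{x_k}$ by the smooth function $\sqrt{x_k+\varepsilon}$. Put $\phi_i(x)=\sum_kS^w_{ik}\sqrt{x_k+\varepsilon}$. Summation by parts turns the exponent into $\sum_{i\ge2}\{\phi_i(\wt X_{i-1})-\phi_i(\wt X_i)\}$. The expectation is therefore $\langle1,\mathcal K_2\cdots\mathcal K_n1\rangle$ in $L^2(\D_\theta)$, where $\mathcal K_i=e^{\phi_i}e^{\tau_i\mathcal L}e^{-\phi_i}$.

Let $\Gamma(u,v)=\frac12\sum_{k,l}x_k(\delta_{kl}-x_l)\partial_ku\,\partial_lv$. Then
$\Gamma(\phi_i,\phi_i)\le\frac12\sum_kx_k(\partial_k\phi_i)^2\le\|S_i^w\|^2/8$.
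For a polynomial $g$, the function $e^{t\mathcal L}g$ is again a polynomial. With $v=e^{\phi_i}e^{t\mathcal L}g$, integration by parts gives
\[
\frac12\frac{\dif}{\dif t}\int v^2\dif\D_\theta=-\int\Gamma(e^{\phi_i}v,e^{-\phi_i}v)\dif\D_\theta
=\int\{v^2\Gamma(\phi_i,\phi_i)-\Gamma(v,v)\}\dif\D_\theta .
\]
By Gronwall's inequality and the density of polynomials, $\mathcal K_i$ has operator norm at most $\exp(\tau_i\|S_i^w\|^2/8)$.
\end{proof}

\begin{lem}\label{lem step}
Fix data $y$ and a partition $T$, not necessarily dyadic, and put $\rho_j=(1+\delta_j)/(L_{j-1}\wedge L_j)$. Suppose that $c$ is constant on each cell, and increases by $\sigma_j\in[\rho_j,4\rho_j]$ between $I_{j-1}$ and $I_j$. Then $\log m_c(y)\ge\ell_T(y)-A\,\pen(T)$.
\end{lem}

\begin{proof}
Let $U_j$ be the ball with centre $z_{I_j}$ and radius $r_j=\frac12(sL_j)^{-1/2}$. The non-zero coordinates of $\sqrt{z_{I_j}}$ are at least $2r_j$, so $z_{I_j}\le4u$ coordinatewise for $u\in U_j$. By \eqref{klh}, $sL_j\KL(z_{I_j}\|u)\le9/4$. Hence, by \eqref{loglik},
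\[
m_c(y)\ge e^{\ell_T(y)-9|T|/4}\,\D_\theta(U_1)\prod_{j\ge2}\inf_{x\in U_{j-1}}\Prb[X(\sigma_j)\in U_j\mid X(0)=x].
\]
We have $\D_\theta(U_1)\ge a$. Points of $U_{j-1}$ and $U_j$ are at squared distance at most $2\rho_j$. By \eqref{heat} and \eqref{doubling}, the $j$th infimum is at least
\[
a\,\vol(z_{I_j},r_j)/\vol(z_{I_j},2\sqrt{\sigma_j})\ge a(L_j\rho_j)^{-A}.
\]
Finally, $\sum_j\log(L_j\rho_j)\le\pen(T)$.
\end{proof}

We also need two counting facts. Each cell of a dyadic partition $T$ at most doubles the length covered so far, so $|T|\ge1+\log_2n$. The cells are the leaves of full binary trees, rooted at the maximal dyadic intervals of $[n]$, and these roots have decreasing lengths. Visiting the leaves in order crosses each of fewer than $2|T|$ edges at most twice. Passing between roots changes the level by at most $\log_2n$ in total. Since the normalising constant of $\Pi_i$ is at most $3$, we get
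\begin{equation}\label{tree}
\sum_j|\log_2(L_j/L_{j-1})|\le5|T|,\qquad
\Prb[\text{the first $|T|$ blocks of $C^*$ form }T]\ge96^{-|T|}.
\end{equation}

Next, pass from a dyadic interval to its ancestor $u$ levels higher. This multiplies $|I|\tau(I)$ by at least $2^u$, is at most $2^u$-to-one, and leaves $[n]$ for at most $2^u$ intervals of each level. Counting dyadic intervals in $[n]$, we obtain for $\eta>0$
\begin{equation}\label{threshold}
\#\{|I|\tau(I)\ge\eta\}\le2^u\big(\#\{|I|\ge2^u,\ |I|\tau(I)\ge2^u\eta\}+1+\log_2n\big).
\end{equation}

\begin{lem}\label{lem max}
Let $Y\sim P_f$, and let $T$ be a random dyadic partition that may depend on $Y$. Put $b_I=\sum_{i\in I}d^2(f_i,\bar f_I)$. With expectations taken over $(Y,T)$,
\begin{gather*}
\E_f\sum_{I\in T}|I|\,\KL(z_I\|\bar f_I)\le A\,\E_f|T|,\\
\E_f[\log P_f(Y)-\ell_T(Y)]\ge\E_f\sum_{I\in T}b_I-A\,\E_f|T| .
\end{gather*}
\end{lem}

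\begin{proof}
Suppose that $\zeta_I$ depends only on the data in $I$ and that $\E_fe^{\zeta_I}\le A$. By \eqref{tree}, $\sum_T96^{-|T|}\le1$. Independence and Jensen's inequality then give
\[
\E_f\max_T\Big\{\sum_{I\in T}\zeta_I-|T|\log(96A)\Big\}\le0 .
\]
The first claim follows by Lemma \ref{lem basic}(i). Let $\omega_I$ be the log-likelihood ratio of $f$ against the constant $\bar f_I$ on $I$. Then $\E_fe^{-\omega_I/2}=\prod_{i\in I}(1-\frac12d^2(f_i,\bar f_I))^s\le e^{-b_I/2}$, so we may also take $\zeta_I=(b_I-\omega_I)/2$. By \eqref{loglik}, $\log P_f-\ell_T=\sum_{I\in T}\{\omega_I-s|I|\KL(z_I\|\bar f_I)\}$, which gives the second claim.
\end{proof}

Finally, $\dif\bar\Prb/\dif\Prb=P_f(Y)/m_C(Y)$, so $\KL(\bar\Prb\|\Prb)=\Rk_n(C,f)$. The variational inequality for relative entropy gives, for every bounded random variable $Z$,
\begin{equation}\label{DV}
\bar\E Z\le\Rk_n(C,f)+\log\E e^Z .
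\end{equation}

\section{Proofs}

\begin{proof}[Proof of Proposition \ref{prop compare}]
(i) Fix a dyadic partition $T$. For $v\ge1$ we have $\Prb[v\le\xi_j\le4v]\ge av^{-1/2}$. Take $v=L_j\rho_j$ and use \eqref{tree}. This shows that $C^*$ satisfies the hypothesis of Lemma \ref{lem step} with probability at least $e^{-A\,\pen(T)}$, and (i) follows.

(ii) Let $\eta\in(0,1]$, to be chosen in terms of $B$. Let $T$ consist of the maximal dyadic intervals $I\subset[n]$ that are singletons or satisfy $|I|\tau(I)\le\eta$. Its first cell is $\{1\}$, since $\tau_1=\infty$. All but at most $1+\log_2n$ cells have a parent in $[n]$, and that parent violates the inequality. By \eqref{threshold}, $|T|\le A_\eta\dim_n(c)$.

\emph{Step 1: an upper bound for $m_c(y)$.} For $i\in I\in T$ write $z_i=z_I$. Put $b_{ik}=(N_{ik}-sz_{ik})/\sqrt{z_{ik}}$, with $b_{ik}=0$ if $z_{ik}=0$. The vectors $b_i$ sum to zero over each cell. From $\log u\le2(\sqrt u-1)$ we get, for any $x\in\Delta_K$ and any $v_i\in\mathbb R^K$,
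\begin{align}
\sum_kN_{ik}\log\frac{x_k}{z_{ik}}&\le2b_i\cdot\sqrt x-s\,d^2(x,z_i)\notag\\
&\le2(b_i+v_i)\cdot\sqrt x+\|v_i\|^2-2v_i\cdot\sqrt{z_i}.\label{point}
\end{align}
For each $j$ with $l_j:=L_{j-1}\wedge L_j\ge2$, put $e_j=\sqrt{z_{I_j}}-\sqrt{z_{I_{j-1}}}$. Take $v_i=-e_j/2$ on the last $l_j/2$ points of $I_{j-1}$, and $v_i=e_j/2$ on the first $l_j/2$ points of $I_j$. These stretches are disjoint; elsewhere take $v_i=0$. The partial sums of $v$ vanish outside the stretches, and have norm at most $l_j\|e_j\|/4$ inside the $j$th. Also $\tau(I_{j-1}\cup I_j)\le2\eta/l_j$. Writing $\sum'$ for the sum over these $j$, we have
\[
\sum_i(\|v_i\|^2-2v_i\cdot\sqrt{z_i})=-\frac14{\sum}'\delta_j,\qquad
\sum_{i\ge2}\tau_i\|S_i^v\|^2\le\frac\eta8{\sum}'\delta_j .
\]
Put $\beta_I=\max_{i\in I}\|S_i^b\|^2/|I|$, which is zero for singletons. Then $\sum_{i\ge2}\tau_i\|S_i^b\|^2\le\eta\sum_I\beta_I$. Sum \eqref{point} over $i$ with $x=\wt X_i$, and apply Lemma \ref{lem davies} with $w=2(b+v)$. Since $\delta_j\le2$ when $l_j=1$, we obtain
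\begin{equation}\label{step1}
\log m_c(y)\le\ell_T+\eta\sum_{I\in T}\beta_I-\frac18\sum_{j\ge2}\delta_j+\frac{|T|}4 .
\end{equation}

\emph{Step 2: a lower bound for $\Psi_B(y)$.} For dyadic $J\subset I\in T$, call $h(J)=\log_2(|I|/|J|)$ its depth, and put $g_J=s|J|\,\KL(z_J\|z_I)$. For a constant $B'\ge1$ chosen below, let
\[
G_I=\max_{J\subset I}\{g_J-B'h(J)\}\ge0 .
\]
In each cell $I$ take a maximiser, of depth $h_I$ say, and isolate it by $h_I$ successive bisections. This produces a dyadic partition $T'$ with $|T'|=|T|+\sum_Ih_I$. By \eqref{loglik},
\[
g:=\ell_{T'}-\ell_T=\sum_{J\in T'}g_J\ge\sum_{I\in T}(G_I+B'h_I).
\]
The triangle inequality and $|J|d^2(z_J,z_I)\le g_J$ show that the quantities $\delta_j'$ of $T'$ satisfy $\sum\delta_j'\le6g+3\sum\delta_j$. Use \eqref{tree} and $B\log(1+u)\le u/24+A_B$. There is then a constant $A'_B\ge1$, not depending on $B'$ or $\eta$, such that
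\[
B\,\pen(T')\le\frac g4+\frac18\sum_j\delta_j+A_B'|T'| .
\]
Choosing $B'=2A'_B$ gives
\begin{equation}\label{step2}
\Psi_B(y)\ge\ell_T+\frac34\sum_{I\in T}G_I-\frac18\sum_j\delta_j-A_B'|T| .
\end{equation}

\emph{Step 3: comparison.} We claim that
\begin{equation}\label{chain}
\beta_I\le A(B'+G_I).
\end{equation}
Let $|I|\ge2$ and $\gamma=B'+G_I$. Fix a type $k$ with count $N=s|I|z_{I,k}>0$ in $I$. For $J\subset I$, let $N_J$ be its count in $J$, and call $|N_J-N|J|/|I||$ the discrepancy of $J$. The $k$th coordinate of $S_i^b$ has absolute value equal to the discrepancy of a proper initial segment of $I$, divided by $\sqrt{z_{I,k}}$. It therefore suffices to bound such discrepancies by $A\sqrt{N\gamma}$.

This is immediate if $N\le2\gamma$. Otherwise put $h_0=\lfloor\log_2(N/\gamma)\rfloor\wedge\log_2|I|$. A dyadic $J$ of depth $1\le h\le h_0$ has $(\sqrt{N_J}-\sqrt{2^{-h}N})^2\le g_J\le\gamma h$. Its discrepancy is thus at most
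\[
2\sqrt{2^{-h}N\gamma h}+\gamma h\le3h2^{-h/2}\sqrt{N\gamma}.
\]
A proper initial segment is a union of at most one dyadic interval of each depth $1,\dots,h_0$, and a remainder contained in one interval $J$ of depth $h_0$. The remainder is empty if $h_0=\log_2|I|$. Otherwise $2^{-h_0}N\le2\gamma$, and the remainder has discrepancy at most $N_J\vee2^{-h_0}N\le A\sqrt{N\gamma}$. Summing over $h$ proves \eqref{chain}.

Choose $\eta$ so that $\eta A\le3/4$ in \eqref{chain}. Then \eqref{step1} and \eqref{step2} give $\log m_c(y)\le\Psi_B(y)+A_B|T|$, which proves (ii).
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop dim}]
We attach to each clock path a list of tests, with total weight at least of the order of its dimension. Data generated with that clock tend to fail these tests. Data from $P_f$ pass most of them, uniformly over all clock paths.

Let $\bs e_k$ denote the vertices of $\Delta_K$, and put
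\[
Z_i=(\bs e_{Y_{i1}}-f_i)\cdot(\bs e_{Y_{i2}}-f_i)\in[-2,2].
\]
This is where $s\ge2$ is used. We have $\E_fZ_i=0$ and $\E[Z_i\mid\wt X]=\|\wt X_i-f_i\|^2$. In particular, $\E Z_1$ is at least the total variance of $\D_\theta$, so Pinsker's inequality gives $\Rk_n(C,f)\ge a$. It is therefore enough to prove
\[
\bar\E\dim_n(C)\le A\{\Rk_n(C,f)+1\}.
\]
Let $\Lambda$ be a large power of $4$, to be fixed in terms of $K,\theta,s$. The constants in Steps 1 and 2 do not depend on it. Since $\dim_n\le2n$, we may assume $n\ge\Lambda$. All choices below are made by a fixed rule.

\emph{Step 1: weights.} For a clock path $c$, let $\mathcal A$ be the family of dyadic $I\subset[n]$ with $|I|\ge\Lambda$ and $|I|\tau(I)\ge\Lambda$. It is closed under taking ancestors within $[n]$. Its minimal elements are disjoint; call them $M_1,\dots,M_k$ from left to right. Note that $M_1=[\Lambda]$. Put $l_j=|M_j|$, $t_j=\max M_j$, $t_{k+1}=n$ and $r_j=t_{j+1}-t_j$. Define
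\[
w_j=\begin{cases}1+\lfloor\log_2(r_j/l_j)\rfloor&\text{if }r_j\ge l_j,\\0&\text{otherwise,}\end{cases}
\qquad W=\sum_jw_j .
\]
We claim that
\begin{equation}\label{count}
|\mathcal A|\le12W+4 .
\end{equation}
For $j<k$ we have $l_{j+1}\le r_j$. Hence $\log_2(l_{j+1}/l_j)$ is at most $w_j$ if $w_j>0$, and at most $-1$ if $w_j=0$. As $l_k\ge l_1$, it follows that $k\le2W+1$.

Let $l(i)$ be the length of the shortest member of $\mathcal A$ containing $i$, with $l(i)=\infty$ if there is none. Then
\[
|\mathcal A|=\sum_i\ \sum_{I\in\mathcal A:\,i\in I}|I|^{-1}\le2\sum_i1/l(i).
\]
The points of the $M_j$ contribute $k$ to the last sum. If $i$ lies in the gap after $M_j$, every member of $\mathcal A$ containing $i$ contains $M_j$ or $M_{j+1}$. Thus $l(i)\ge(l_j+i-t_j)\wedge(t_{j+1}-i+1)$. The gap contributes at most $\log(1+r_j/l_j)+\log(r_j/l_{j+1})$, where the second term is absent for $j=k$. The first terms sum to at most $k+W$. Since $l_k\ge l_1$, the second terms sum to at most $\sum_{j<k}\log(r_j/l_j)\le W$. This proves \eqref{count}.

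Let $\mathcal J$ be the set of even, or of odd, indices with $w_j>0$, chosen so that $w:=\sum_{j\in\mathcal J}w_j\ge W/2$. The members of $\mathcal A$ containing $1$ show that $\log_2(n/\Lambda)\le|\mathcal A|$. By \eqref{threshold} and \eqref{count},
\begin{equation}\label{dimw}
\dim_n(c)\le A_\Lambda(w+1).
\end{equation}

\emph{Step 2: tests.} For $j\in\mathcal J$ put $\kappa_j=\sqrt\Lambda\,2^{w_j}$. Let $\mathcal F_j$ be generated by the signal and the data before $M_j$. We construct an event $E_j$, depending only on the data at times in $(t_j,t_{j+1}]$, such that
\begin{equation}\label{tests}
\Prb[E_j\mid C=c,\ \mathcal F_j]\le A_1\kappa_j^{-a_1},\qquad
P_f(E_j^c)\le A_1e^{-a_1\sqrt{\kappa_j}} .
\end{equation}
Here $a_1\le1$ and $A_1$ depend only on $K,\theta,s$. Note that $\tau(M_j)\wedge1\ge\Lambda/l_j$.

Suppose first that $r_j\ge8\Lambda$. The open interval $(t_j,t_{j+1})$ contains a dyadic interval $J'$ of length at least $r_j/8\ge\Lambda$. Since $J'$ contains no minimal element of $\mathcal A$, we have $\tau(J')<\Lambda/|J'|$. Divide $J'$ into $\sqrt\Lambda$ equal parts. One of them, $J$, satisfies
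\[
\tau(J)\le1/|J|,\qquad|J|\,(\tau(M_j)\wedge1)\ge\sqrt\Lambda\,r_j/(8l_j)\ge\kappa_j/16 .
\]
Let $E_j=\{|J|d^2(z_J,\bar f_J)\le\sqrt{\kappa_j}\}$. Lemma \ref{lem basic}(i) gives the second bound in \eqref{tests}. With $x=\wt X_{\min J}$, the event $E_j$ implies
\[
|J|d^2(z_J,x)>\sqrt{\kappa_j}\qquad\text{or}\qquad|J|d^2(x,\bar f_J)\le4\sqrt{\kappa_j}.
\]
Parts (iii) and (ii) of Lemma \ref{lem basic} bound the conditional probabilities of these events by $Ae^{-a\sqrt{\kappa_j}}$ and $A\kappa_j^{-a}$. For $j=1$ we use the stationary case of (ii).

Suppose next that $r_j<8\Lambda$. Then $\Lambda\le l_j\le r_j<8\Lambda$, so $\tau(M_j)\ge1/8$ and $\kappa_j\le8\sqrt\Lambda$. Take $J=\{t_j+1,\dots,t_j+\Lambda\}$ and $E_j=\{\sum_{i\in J}Z_i\le\Lambda^{3/4}\}$. Hoeffding's inequality gives $P_f(E_j^c)\le e^{-\sqrt\Lambda/8}$. It also shows that, given $\wt X$, the event $E_j$ has probability at most $e^{-\sqrt\Lambda/8}$ unless $\sum_{i\in J}\|\wt X_i-f_i\|^2\le2\Lambda^{3/4}$. In the latter case, at least half of the $i\in J$ have $d^2(\wt X_i,f_i)\le2\sqrt K\Lambda^{-1/8}$. By Lemma \ref{lem basic}(ii) and Markov's inequality, this has conditional probability at most $A\Lambda^{-a}$. So \eqref{tests} holds in both cases.

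\emph{Step 3: the tests under the model.} Let $F=\sum_{j\in\mathcal J}w_j\mathbf 1(E_j^c)$ be the weight of the failed tests. For large $\Lambda$ we have $A_1\kappa_j^{-a_1}\le\frac122^{-a_1w_j}$. Therefore
\[
\E\big[2^{a_1w_j-2w_j\mathbf 1(E_j^c)}\mid C=c,\ \mathcal F_j\big]\le\tfrac12+2^{-w_j}\le1 .
\]
The indices in $\mathcal J$ have the same parity, so all earlier tests are $\mathcal F_j$-measurable. Iterating, and then integrating over $c$, gives $\E\,2^{a_1w-2F}\le1$. By \eqref{DV},
\begin{equation}\label{model side}
a_1\bar\E w-2\bar\E F\le\Rk_n(C,f)/\log2 .
\end{equation}

\emph{Step 4: the tests under $P_f$.} The list of tests is determined by $\mathcal A$ and by at most $w$ choices among $\sqrt\Lambda$ parts. A family $\mathcal A$ with $N$ members is described by two bits for each member, saying which children belong to it, and one bit for each maximal dyadic interval of $[n]$ of length at least $\Lambda$. There are at most $N$ of the latter. So there are at most $8^N$ such families. By \eqref{count}, the number of lists of total weight $w$ is at most $A_2(A_2\sqrt\Lambda)^w$, for an absolute constant $A_2$.

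Put $\lambda=a_1\Lambda^{1/4}/2$, so that $\lambda w_j\le a_1\sqrt{\kappa_j}$. The tests in a fixed list are independent under $P_f$, and \eqref{tests} gives $\E_fe^{\lambda F}\le(1+A_1)^w$. Hence
\[
\E_f\sum_{\rm lists}e^{\lambda(F-a_1w/4)}\le A_2\sum_{w\ge0}\big\{A_2(1+A_1)\sqrt\Lambda\,e^{-a_1\lambda/4}\big\}^w\le2A_2,
\]
once $\Lambda$ is large enough. Fix such a $\Lambda$. By Jensen's inequality, $\E_f\max_{\rm lists}(F-a_1w/4)\le A$. The data have law $P_f$ under $\bar\Prb$, so $\bar\E F\le a_1\bar\E w/4+A$. Together with \eqref{model side} and \eqref{dimw}, this proves the proposition.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm main}]
Proposition \ref{prop compare}(ii) gives $e^{\Psi_B(y)}\ge e^{-A_B\dim_n(c)}m_c(y)$. Integrating over the law of $C$ and using Jensen's inequality,
\[
\Psi_B(y)\ge\log m_C(y)-A_B\,\E[\dim_n(C)\mid Y=y].
\]
Take expectations under $P_f$, apply Proposition \ref{prop dim}, and minimise over $C$. For every $B\ge1$, this gives
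\begin{equation}\label{oracle}
\E_f[\log P_f(Y)-\Psi_B(Y)]\le A_B\,\Rk_n^\circ(f).
\end{equation}
For $B=B_0$, the left side is at least $\Rk_n(C^*,f)$, by Proposition \ref{prop compare}(i).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm price}]
Throughout, $n$ is large. By Proposition \ref{prop compare}(i), every fixed dyadic partition $T$ satisfies
\begin{equation}\label{fixedT}
\Rk_n^\circ(f)\le\Rk_n(C^*,f)\le\E_f[\log P_f(Y)-\ell_T(Y)]+B_0\,\E_f\,\pen(T).
\end{equation}
The first term on the right is non-positive if $f$ is constant on the cells of $T$.

\emph{Part (i).} Let $f_i=\bs e_1$ for $i\le n/2$ and $f_i=\bs e_2$ otherwise. The data $y$ are deterministic, and \eqref{fixedT} gives $\Rk_n^\circ(f)\le A\log n$. A linear clock $c$ of speed $v\ge1/n$ has $\dim_n(c)\ge a\sqrt n$. If $v<1/n$, apply Lemma \ref{lem basic}(iii) to the two intervals of length $\lfloor\sqrt n\rfloor$ adjacent to the jump, with a common initial time. Their empirical distributions are at distance $\sqrt2$, so $m_c(y)\le Ae^{-a\sqrt n}$.

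If the posterior probability of $\{v\ge1/n\}$ is at least $1/2$, Proposition \ref{prop dim} gives $\Rk_n(C,f)\ge a\sqrt n$. Otherwise $m_C(y)\le2Ae^{-a\sqrt n}$, and the same bound follows from $\Rk_n(C,f)=-\log m_C(y)$.

For the rest of the proof, put $H=\log n$ in case (ii) and $H=\log\log n$ in case (iii). The asserted order is $H/\log H$ in both cases.

\emph{Lower bounds in (ii) and (iii).} Let $C=S\circ R$, with $S'(u)=u$ in case (ii), and put $\nu=e^{H/20}$. For $L\ge1$, define $u_0=0$ and
\[
u_{r+1}=\inf\{u>u_r:\ S(u)-S(u_r)>1/L\}.
\]
Call the points $S'(u_r)$ \emph{epochs}. They form a renewal sequence, with gaps distributed as $\Theta_L=S'(u_1)\in[0,\infty]$. The variable $\Theta_L$ is non-increasing in $L$. By independence, $S'$ almost surely does not jump at any $u_r$, so $S'(u_r)\le t$ if and only if $u_r\le R(t)$. Thus, if $(t,t']$ contains $k$ epochs,
\begin{equation}\label{epochs}
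C(t')-C(t)\ge(k-1)/L,\qquad\text{and}\qquad C(t')-C(t)\le1/L\ \text{ if }k=0 .
\end{equation}

We first find a power of two $L\in[n^{1/4}/2,\sqrt n]$ such that
\begin{equation}\label{rare}
\varepsilon:=\Prb[L/\nu\le\Theta_L\le4L]\le e^{-H/10}.
\end{equation}
In case (iii), monotonicity makes these events disjoint for values of $L$ whose ratio exceeds $4\nu$. The range contains at least $a\log n/\log\log n$ such values, so one of them satisfies \eqref{rare}. In case (ii), let $L_1$ and $L_2$ be the largest powers of two not exceeding $n^{1/4}$ and $n^{1/2}$. If $L_2$ fails \eqref{rare}, then $\Prb[\Theta_{L_2}>4kL_1]\ge n^{-1/10}$ for some integer $k\ge an^{1/5}$. By the Markov property of $S$, this probability is at most $\Prb[\Theta_{L_2}>4L_1]^k$. Hence
\[
\Prb[\Theta_{L_1}\le4L_1]\le\Prb[\Theta_{L_2}\le4L_1]\le An^{-1/5}\log n,
\]
and $L_1$ satisfies \eqref{rare}.

Let $f$ alternate, on consecutive intervals of length $L$, between two points at squared distance $H/L$. Put $M=\lfloor n/(2L)\rfloor$. The signal is constant on the cells of a dyadic partition with at most $AM$ cells, and $\E_f\delta_j\le AH$ by Lemma \ref{lem basic}(i). By \eqref{fixedT}, $\Rk_n^\circ(f)\le AM\log H$. It suffices to derive a contradiction from
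\begin{equation}\label{suppose}
\Rk_n(C,f)\le\alpha MH,
\end{equation}
for a small constant $\alpha>0$.

Consider the windows $W_j=(2L(j-1),2Lj]$, $1\le j\le M$. Call a window \emph{empty} if it has no epoch, and \emph{crowded} if it has more than $\nu$. By \eqref{epochs}, a crowded window contains a dyadic interval with $|I|\tau(I)\ge1$ at every depth $h\le\frac12\log_2\nu$. By Proposition \ref{prop dim} and \eqref{suppose}, the $\bar\Prb$-expected number of crowded windows is at most $A\alpha M$.

Let $E_j$ be the event that the empirical distributions of the two halves of $W_j$ are at squared distance at least $H/(4L)$. Lemma \ref{lem basic}(i) gives $P_f(E_j^c)\le Ae^{-aH}$. If $W_j$ is empty, Lemma \ref{lem basic}(iii) bounds the probability of $E_j$ in the model by $Ae^{-aH}$, conditionally on $S$, $S'$ and the past. So the number $N$ of empty windows in which $E_j$ occurs satisfies $\E e^{aHN}\le(1+A)^M$. By \eqref{DV}, the $\bar\Prb$-expected number of empty windows is at most $A(\alpha+1/H)M$.

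For small $\alpha$ and large $n$, the event $E$ that at most $M/10$ windows are empty or crowded therefore has $\bar\Prb(E)\ge1/2$. We now show that its prior probability is very small. Mark the first $\lfloor\nu\rfloor$ epochs in each window, or all of them if there are fewer. On $E$, there are at least $M/2$ indices $j$ for which none of $W_j,W_{j+1},W_{j+2}$ is empty or crowded. For such $j$, consider the gaps between the last epoch of $W_j$ and the first of $W_{j+2}$. There are at most $2\nu$ of them, each is at most $4L$, and their sum is at least $2L$. One of them thus has length in $[L/\nu,4L]$. It starts at a marked epoch, and it is found for at most two values of $j$.

So on $E$, at least $M/4$ marked epochs are followed by a gap in $[L/\nu,4L]$. There are at most $M\nu$ marked epochs, and whether an epoch is marked is determined by the preceding gaps. The renewal property and \eqref{rare} give
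\[
\Prb(E)\le(4e\nu\varepsilon)^{M/4}\le e^{-MH/100}.
\]
Apply \eqref{DV} with $Z=\mathbf 1(E)MH/100$. It yields $\Rk_n(C,f)\ge MH/200-\log2$, which contradicts \eqref{suppose} for small $\alpha$.

\emph{Upper bounds in (ii) and (iii).} Let $T=T(Y)$ attain the maximum in $\Psi_B(Y)$, where $B$ exceeds the constant of Lemma \ref{lem max} by one. That lemma and \eqref{oracle} give
\begin{equation}\label{That}
\E_f\,\pen(T)\le A\,\Rk_n^\circ(f),\qquad\E_f[\log P_f(Y)-\ell_T(Y)]\le A\,\Rk_n^\circ(f).
\end{equation}
We merge cells of $T$. Put $q=\frac18\log H\ge1$. Write $\pen(T)=\sum_j\pi_j$, where $\pi_1=1$ and
\[
\pi_j=1+|\log(L_j/L_{j-1})|+\log(1+\delta_j),\qquad j\ge2 .
\]
Keep the boundary before $I_j$ if $j=2$, or if $(\sum_{r<j}\pi_r,\sum_{r\le j}\pi_r]$ contains a multiple of $q$. Erase the others. Since $\pen(T)\ge\log_2n\ge q$, the resulting partition $T'$ has $|T'|\le3\,\pen(T)/q$.

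Inside a cell $J$ of $T'$, the erased boundaries have total weight less than $q$. Thus $J$ contains at most $q+1$ old cells $I$, their lengths differ by a factor of at most $e^q$, and each erased boundary has $\delta_j\le e^q$. The triangle inequality and convexity give
\[
|J|\le e^{2q}|I|,\qquad|J|\,d^2(z_I,z_J)\le e^{5q}.
\]
In particular $z_I\le e^{2q}z_J$ coordinatewise. By \eqref{klh} and \eqref{loglik}, merging the old cells in $J$ loses at most $4se^{7q}\le4sH$ in log-likelihood. The same bounds show that the weight of each retained boundary increases by at most $Aq$. Therefore
\begin{equation}\label{merge}
\ell_{T'}\ge\ell_T-AH|T'|,\qquad\pen(T')\le A\,\pen(T).
\end{equation}
Also, each $|J|$ is a multiple of the length of its shortest old cell. It therefore belongs to the set $\mathcal N$ of integers $k2^h$ with $1\le k\le\log n$ and $0\le h\le\log_2n$.

Let $\mathcal S=\{2^{-h}:-2\le h\le\lceil\log_2n\rceil\}$. Each $\rho_j$ in Lemma \ref{lem step} lies in $[1/n,3]$, so $\mathcal S$ meets $[\rho_j,4\rho_j]$. In case (ii), let $C$ be compound Poisson with rate $1/n$ and jumps uniform on $\mathcal S$. It satisfies the hypothesis of Lemma \ref{lem step} for $T'$ with probability at least $e^{-1}(n|\mathcal S|)^{-|T'|}$.

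In case (iii), let $S$ and $S'$ be compound Poisson with rate one, and with jumps uniform on $\mathcal S$ and $\mathcal N$ respectively. Then $C=S\circ R$ is constant between successive values of $S'$. Its increments at the positive values of $S'$ are increments of $S$ over independent standard exponential times. Each consists of exactly one jump of $S$ with probability $1/4$. Prescribe the first jump of $S'$ to be $2$, and the following ones to be the lengths of the cells of $T'$ after the first. The hypothesis of Lemma \ref{lem step} then holds with probability at least $(4|\mathcal N||\mathcal S|)^{-|T'|}$.

In both cases the probability is at least $e^{-AH|T'|}$. With \eqref{merge}, this gives
\[
\log m_C(Y)\ge\ell_T(Y)-A(H/q)\,\pen(T).
\]
By \eqref{That}, $\Rk_n(C,f)\le A(H/\log H)\,\Rk_n^\circ(f)$ for every $f$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop filter}]
The block containing $i$ ends at $i$ exactly when $2^{h_i}$ divides $i$. If it does not end there, $(\wt X_{i+1},h_{i+1})=(\wt X_i,h_i)$. Otherwise $h_{i+1}=h'$ is drawn from $\Pi_i(h_i,\cdot)$, and $X$ runs for an independent time $2^{-h'}\xi$. This proves the Markov property and, by \eqref{dual}, the two prediction steps. The update step is Dirichlet conjugacy. The bound on the number of weights follows from $|\bs m|\le si$ and $2^{h_i}\le i$.
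\end{proof}

\begin{proof}[Proof of Proposition \ref{prop post}]
Let $T$ consist of the blocks of $C^*$ contained in $[n]$, together with the maximal dyadic intervals of the remaining part of $[n]$. Every complete block has $|I|\tau(I)\ge1$, so $|T|\le2\dim_n(C^*)$. By Proposition \ref{prop dim}, $\bar\E|T|\le A\,\Rk_n(C^*,f)$. The signal takes a constant value $\wt X_I$ on each $I\in T$.

The quantity $\bar\E\log\{P_{\wt X}(Y)/m_{C^*}(Y)\}$ is the expected relative entropy of the posterior with respect to the prior, so it is non-negative. Hence $\bar\E\log\{P_f(Y)/P_{\wt X}(Y)\}\le\Rk_n(C^*,f)$. By \eqref{loglik} and both parts of Lemma \ref{lem max},
\[
\bar\E\sum_{I\in T}\big\{b_I+|I|d^2(\bar f_I,z_I)+|I|d^2(z_I,\wt X_I)\big\}\le\Rk_n(C^*,f)+A\,\bar\E|T| .
\]
Three times the sum on the left bounds $\sum_id^2(\wt X_i,f_i)$. Theorem \ref{thm main} completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor rates}]
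For the upper bound, Proposition \ref{prop post} reduces the problem to bounding $\Rk_n(C^*,f)$. We use adaptive bisection, as in \cite{BS}. For a dyadic interval $I\not\ni1$, let ${\rm osc}(I)$ be the diameter of $f$ on $I\cup\{\min I-1\}$. Let $T$ consist of the maximal dyadic intervals in $[n]$ that are singletons, or that avoid $1$ and have $|I|\,{\rm osc}(I)^2\le1$. At level $h$, at most $\min(n2^{-h},V^p2^{hp/2})$ intervals avoiding $1$ violate this inequality. Summing over $h$ gives
\[
|T|\le A_p\{\log(2n)+(nV^2)^{p/(p+2)}\}.
\]
For a cell $I$ with $|I|\ge2$, let $x_I$ be the mixture of $f_{\min I}$ and the uniform distribution that gives weight $1/|I|$ to the latter. For $i\in I$ we have $d^2(f_i,x_I)\le A/|I|$ and $f_i\le Ax_I$ coordinatewise. By \eqref{klh}, $\sum_{i\in I}\KL(f_i\|x_I)\le A$. For a singleton $\{i\}$ take $x_I=f_i$. It follows that $\E_f[\log P_f-\ell_T]\le A|T|$.

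If two adjacent cells are not singletons, convexity shows that their averages are within distance $L_{j-1}^{-1/2}+L_j^{-1/2}$. If one is a singleton, $\delta_j\le2$. By Lemma \ref{lem basic}(i), $\E_f\delta_j\le A$ in both cases. So $\E_f\,\pen(T)\le A|T|$, and \eqref{fixedT} gives the upper bound.

The lower bound is standard. Divide $[n]$ into $k=\lceil n^{p/(p+2)}\rceil$ nearly equal intervals. On each, perturb the uniform distribution by $\pm a_{p,V}\sqrt{k/n}\,(\bs e_1-\bs e_2)$. For small $a_{p,V}$, all $2^k$ signals lie in $\mathcal V_p(V)$, and two signals differing in one sign have bounded Kullback-Leibler divergence. By Assouad's lemma \cite[Chapter 2]{Tsy}, every estimator $\hat f$ satisfies $\sup_f\E_f\sum_id^2(\hat f_i,f_i)\ge a_{p,V}k$. A predictor defines an estimator, by taking $\hat f_i$ to be its predictive law for $Y_{i1}$. Since $d^2\le\KL$, the same lower bound holds for its cumulative risk.
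\end{proof}

\end{document}
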